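\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}_{\mathcal{X}^*}}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title[Minimum-norm solutions of GAVE]{Randomized iterative methods and the approximability of minimum-norm solutions of contractive generalized absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

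\begin{abstract}
In this paper, we ask how short a solution of an underdetermined equation $Ax-B|x|=b$ is found by randomized iterative methods, and how much better any efficient method can do. We assume that $A$ has full row rank and $\|A^\dagger B\|_2\le\rho<1$. Whenever the randomized iterative method with Polyak step-size, started at the origin, converges to a solution, the squared norm of that solution is at most $1/(1-\rho^2)$ times the minimum. We prove that it is NP-hard to guarantee any ratio below $1/(1-\rho^2)-\rho^2/(1+3\rho^2)$, which leaves room for a gain of less than $1/4$. Conversely, one restart computed from a semidefinite program achieves, in expectation, a gain that is positive for every $\rho\in(0,1)$ and tends to $1/4$ as $\rho\to1$. We also show that a recent estimate of the distance from the iterates to the solution set needs an extra factor $1/(1-\rho^2)$ in the underdetermined case.
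\end{abstract}

\maketitle

\let\thefootnote\relax\footnotetext{Key words: absolute value equations, Polyak step-size, minimum-norm solution, hardness of approximation, semidefinite programming}
\let\thefootnote\relax\footnotetext{Mathematics subject classification (2020): 68Q17, 68W20, 90C22, 90C33}

\section{Introduction}

The generalized absolute value equation (GAVE)
\begin{equation}\label{gave}
Ax-B|x|=b,
\end{equation}
with $A,B\in\R^{m\times n}$, $b\in\R^m$, and $|x|$ taken entrywise, contains both linear systems and linear complementarity problems. It is NP-hard in general \cite{Mangasarian}; see \cite{Hladik} for a survey. In the underdetermined case $m<n$, Chen, Li, and Li \cite{CLL} showed that a solution can be obtained as the fixed point of a contraction if $A$ has full row rank and $\|A^\dagger B\|_2<1$. The solution set $\mathcal{X}^*$ is then infinite and in general nonconvex, so one wants to know which solution a method selects. Minimum-norm solutions of absolute value equations have been studied, for instance, in a convex case \cite{Ketabchi}. We are not aware of approximation guarantees or inapproximability bounds for them under the above condition.

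Xie, Qi, and Han \cite{XQH} extended Kaczmarz-type methods to non-square GAVE in their randomized iterative method (RIM). Chen, Zhang, Han, and Xie \cite{CZHX} equipped it with the Polyak step-size (RIM-PS). Their main theorem is stated for every solvable GAVE, and it bounds the distance to $\mathcal{X}^*$ by means of a smallest \emph{nonzero} singular value. For $B=0$, bounds of this type rest on the fact that Kaczmarz-type methods converge to the solution nearest to the initial point. This raises the question of how much of that property survives when $B\neq0$, and of how much could be restored by a different method.

In this paper, we study both questions when $A$ has full row rank and $\|A^\dagger B\|_2\le\rho<1$. Let $\OPT:=\min_{x\in\mathcal{X}^*}\|x\|_2^2$. If RIM or RIM-PS starts at the origin and converges to a solution $\bar x$, then $\|\bar x\|_2^2\le\OPT/(1-\rho^2)$, and equality can occur. This bound is elementary, and it is in the spirit of results on gradient descent for overparameterized least squares \cite{Oymak}. Our main result is that it can hardly be improved.

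Let $\Gamma(\rho)$ be the infimum of all $\gamma$ for which some randomized polynomial-time algorithm returns, on every rational instance of this class, a solution $x$ with $\E\|x\|_2^2\le\gamma\cdot\OPT$. Here $\rho$ is fixed, and the algorithm may depend on it.

\begin{theorem}\label{thm:main}
Suppose that $\mathrm{NP}\neq\mathrm{RP}$. Then, for every $\rho\in(0,1)$,
\[
0<\frac{1}{1-\rho^2}-\Gamma(\rho)\le\frac{\rho^2}{1+3\rho^2}<\frac14,
\qquad\text{and}\qquad
\lim_{\rho\to1}\Big(\frac{1}{1-\rho^2}-\Gamma(\rho)\Big)=\frac14 .
\]
\end{theorem}

For example, at $\rho=0.99$ the norm of $\bar x$ is within a factor $7.09$ of the minimum, while the factor $7.07$ is NP-hard to guarantee. The lower bound applies to all polynomial-time methods, so no step-size rule, sampling strategy, or momentum term can avoid it.

Our reduction follows the approach of Guruswami, Raghavendra, Saket, and Wu \cite{GRSW} and of Bri\"et, Regev, and Saket \cite{BRS}, who combine smooth Label Cover \cite{Khot} with central limit estimates. We use a different test, which acts on the negative part of a sum of strongly skewed variables and can be realized by a GAVE with $\|A^\dagger B\|_2\le\rho$. Our algorithm uses Gaussian rounding of a semidefinite relaxation \cite{GW,Nesterov}, and its analysis uses shrinking and truncation as in \cite{CW}.

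Section~\ref{sec:prelim} collects the preliminaries. Section~\ref{sec:limit} identifies the limit of RIM-PS and corrects the estimate of \cite{CZHX} for $m<n$. The lower bound is proved in Section~\ref{sec:hard} and the asymptotically matching upper bound in Section~\ref{sec:sdp}. Section~\ref{sec:conclusion} closes with open questions.

\section{Basic notations and preliminaries}\label{sec:prelim}

\subsection{Basic notations}
We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $A^\dagger$ for the pseudoinverse, and $\sigma_{\min}(A)$ for the smallest nonzero singular value. The standard basis vectors are $\mathbf{e}_i$, and $[n]:=\{1,\dots,n\}$. We put $x_\pm:=\max\{\pm x,0\}$ entrywise and $\dist(x):=\min_{y\in\mathcal{X}^*}\|x-y\|_2$. For a real random variable $f$, let $\|f\|:=(\E f^2)^{1/2}$. Throughout,
\[
P:=A^\dagger A,\qquad Q:=I-P,\qquad C:=A^\dagger B,\qquad \theta:=\sqrt{1-\rho^2}.
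\]

\subsection{RIM with Polyak step-size}\label{sec:rimps}
Let $\mathcal{D}$ be a finitely supported distribution of matrices $S\in\R^{m\times\ell}$ such that $\E[SS^\top]$ is positive definite and each $A^\top S$ has full column rank. RIM-PS \cite{CZHX} draws independent $S_k\sim\mathcal{D}$, forms $s^k:=S_k^\top(Ax^k-B|x^k|-b)$, and sets
\begin{equation}\label{rimps}
x^{k+1}=x^k-(2-\zeta)L_kA^\top S_ks^k,\qquad L_k:=\frac{\|s^k\|_2^2}{\|A^\top S_ks^k\|_2^2},
\end{equation}
where $\zeta\in(0,2)$. If $s^k=0$, the iterate does not move, and we put $L_k:=\|A^\top S_k\|_2^{-2}$. For $\zeta=1$, the value used in the experiments of \cite{CZHX}, the convergence factor given there is
\[
r:=1-\sigma_{\min}^2(H^{\frac12}A)+\frac{\|H^{\frac12}B\|_2^2}{\Lambda_{\min}},\qquad
H:=\E\Big[\frac{SS^\top}{\|A^\top S\|_2^2}\Big],\qquad
\Lambda_{\min}:=\min_{S}\frac{\sigma_{\min}^2(A^\top S)}{\|A^\top S\|_2^2}.
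\]
We read the eigenvalue defining $\Lambda_{\min}$ in \cite{CZHX} as the smallest nonzero one, since otherwise $\Lambda_{\min}=0$ whenever $\ell<n$.

\subsection{Useful assumptions and lemmas}

\begin{assumption}\label{ass}
The matrix $A$ has full row rank and $\|A^\dagger B\|_2\le\rho$, where $\rho\in(0,1)$.
\end{assumption}

The case $y=0$ of the first statement below is \cite[Corollary 3.1]{CLL}.

\begin{lemma}\label{lem:fiber}
Under Assumption~\ref{ass}, for every $y\in\R^n$ the set $y+\Range(A^\top)$ contains exactly one solution, denoted by $\Phi(y)$. Moreover, the difference $d$ of any two solutions satisfies $\|Pd\|_2\le\rho\|d\|_2$ and $\|d\|_2\le\|Qd\|_2/\theta$.
\end{lemma}
\begin{proof}
Equation \eqref{gave} is equivalent to $Px=C|x|+A^\dagger b$. Its solutions with $Qx=Qy$ are therefore the fixed points of the contraction $x\mapsto Qy+C|x|+A^\dagger b$. For $d=x-x'$ we have $\|Pd\|_2=\|C(|x|-|x'|)\|_2\le\rho\|d\|_2$, and hence $\|Qd\|_2\ge\theta\|d\|_2$.
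\end{proof}

For fixed $\rho$ and rational data, $\Phi(y)$ can be computed exactly in polynomial time. Indeed, it solves a nonsingular system $(I-CD)x=Qy+A^\dagger b$ with a diagonal sign matrix $D$. It thus has polynomial encoding length and can be recovered from the fixed point iteration by continued fractions.

\begin{lemma}[Berry--Esseen, see \cite{Shevtsova}]\label{lem:BE}
Let $W_1,\dots,W_K$ be independent centered random variables with $s^2:=\sum_i\E W_i^2>0$. Then the distribution function of $\sum_iW_i/s$ differs from the standard normal one by at most $\sum_i\E|W_i|^3/s^3$.
\end{lemma}

A \emph{Label Cover} instance consists of a bipartite multigraph with edge set $\mathcal{E}$ and a map $\pi_e:[K]\to[K]$ for each edge $e=(u,w)$. A labeling $\iota$ of the vertices satisfies $e$ if $\pi_e(\iota(u))=\iota(w)$. The \emph{value} is the largest fraction of edges satisfied by a labeling. We identify $\pi_e$ with the matrix that maps $\mathbf{e}_i$ to $\mathbf{e}_{\pi_e(i)}$. In expectations, $e=(u,w)$ is a uniformly random edge.

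By the PCP theorem \cite{ALMSS} and parallel repetition \cite{Raz}, for every $\nu\in(0,1)$ there is an alphabet size $K_0$ for which it is NP-hard to distinguish value $1$ from value at most $\nu$. We need the following variant, based on the smoothing idea of Khot \cite{Khot}.

\begin{lemma}\label{lem:LC}
For every $\nu\in(0,1)$ there is $K$ such that it is NP-hard to distinguish value $1$ from value at most $\nu$, even when each left vertex $u$ comes with a rational matrix $T_u$ such that, for all $a\in\R^K$,
\begin{equation}\label{smooth}
\E\big[\|\pi_eT_ua\|_2^2\mid u\big]\le\|a\|_2^2,\qquad
\E\big[\|\pi_e(T_u-I)a\|_2^2\mid u\big]\le\nu\|a\|_1^2 .
\end{equation}
\end{lemma}
\begin{proof}
Start from an instance with alphabet $[K_0]$, and fix an integer $J\ge K_0/\nu$. The new edges are the tuples $(e_1,\dots,e_J,j)$ with $e_i=(u_i,w_i)\in\mathcal{E}$ and $j\in[J]$. Such an edge joins $(u_1,\dots,u_J)$ to $(j,u_1,\dots,u_{j-1},w_j,u_{j+1},\dots,u_J)$. The new alphabet is $[K_0]^J$, and the new map applies $\pi_{e_j}$ to coordinate $j$ and keeps the other coordinates. Value $1$ is clearly preserved. Once $j$ and $(e_i)_{i\neq j}$ are fixed, the $j$-th coordinates of any new labeling form a labeling of the old instance. Hence the value does not increase.

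In the new instance, let $G_u:=\E[\pi_e^\top\pi_e\mid u]$. Its entries are the probabilities that two labels have the same image. Distinct labels have the same image only if they differ in coordinate $j$ alone, and $j$ is uniform given $u$. So $G_u$ has unit diagonal, off-diagonal entries in $[0,1/J]$, and column sums at most $K_0$. Each column of $I-G_u$ therefore has squared norm at most $K_0/J\le\nu$.

Put $T_u:=2(I+G_u)^{-1}$. The first expectation in \eqref{smooth} equals $4a^\top G_u(I+G_u)^{-2}a\le\|a\|_2^2$. Since $T_u-I=\frac12T_u(I-G_u)$, the second is at most $\frac14\|(I-G_u)a\|_2^2\le\nu\|a\|_1^2$.
\end{proof}

\section{The limit of RIM-PS for underdetermined GAVE}\label{sec:limit}

Every step of \eqref{rimps} lies in $\Range(A^\top)$. Under Assumption~\ref{ass}, the only solution to which the iterates can converge is therefore $\Phi(x^0)$, whatever the step-sizes are.

\begin{theorem}\label{thm:limit}
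Suppose that Assumption~\ref{ass} holds, and let $\bar x:=\Phi(x^0)$.
\begin{itemize}
\item[(i)] We have $\|\bar x-x^0\|_2^2\le\dist^2(x^0)/(1-\rho^2)$.
\item[(ii)] For $\mathcal{D}$ as in Section~\ref{sec:rimps} and $\zeta=1$, the iterates \eqref{rimps} satisfy
\[
\E\big[\dist^2(x^k)\big]\le\E\|x^k-\bar x\|_2^2\le\frac{r^k}{1-\rho^2}\,\dist^2(x^0).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Let $h:=x^0-\bar x\in\Range(A^\top)$. For a solution $x=\bar x+d$, Lemma~\ref{lem:fiber} gives
\[
\|x-x^0\|_2^2=\|h\|_2^2-2\langle h,Pd\rangle+\|d\|_2^2\ge\|h\|_2^2-2\rho\|h\|_2\|d\|_2+\|d\|_2^2\ge\theta^2\|h\|_2^2,
\]
which proves (i).

For (ii), we repeat the computation of \cite{CZHX} with $\bar x$ in place of the nearest solution. Since $s^k=S_k^\top A(x^k-\bar x)-S_k^\top B(|x^k|-|\bar x|)$, expanding the square yields
\[
\|x^{k+1}-\bar x\|_2^2=\|x^k-\bar x\|_2^2-L_k\|S_k^\top A(x^k-\bar x)\|_2^2+L_k\|S_k^\top B(|x^k|-|\bar x|)\|_2^2 .
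\]
We have $1\le L_k\|A^\top S_k\|_2^2\le1/\Lambda_{\min}$ and $x^k-\bar x\in\Range(A^\top)$. Hence the expectation of the right-hand side over $S_k$ is at most $r\|x^k-\bar x\|_2^2$. It remains to iterate and apply (i).
\end{proof}

If $A$ has full row rank, then $A^\dagger B=(H^{\frac12}A)^\dagger H^{\frac12}B$. The convergence condition $r<1$ of \cite{CZHX} then implies Assumption~\ref{ass} for some $\rho$. We next show that neither constant in Theorem~\ref{thm:limit} can be reduced.

\begin{example}\label{ex}
Let $n\ge3$ and $\tau\ge1$, and consider the $n-1$ equations
\[
x_1-\tau=\rho^2(|x_1|-\tau)-\rho\theta|x_2|,\quad
x_3=\rho\theta(|x_1|-\tau)+\rho^2|x_2|,\quad
x_j=\rho|x_{j-1}|\ \ (4\le j\le n).
\]
Both $A$ and $B/\rho$ have orthonormal rows. With $S=I$ and $\zeta=1$, we get $\|A^\dagger B\|_2=\rho$, $L_k=1$, and $r=\rho^2$. Start at $x^0=(\tau-1)\mathbf{e}_1$, so that $\bar x=\tau\mathbf{e}_1$. By induction, for $0\le k\le n-2$,
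\[
x_1^k=\tau-\rho^{2k},\qquad x_2^k=0,\qquad x^k_j=0\ \ (j>k+2),\qquad\|x^k-\bar x\|_2=\rho^k .
\]
The solutions with $x_1\ge0$ are given by $x_1=\tau-\rho|x_2|/\theta$ and $x_3=\dots=x_n=0$. Their least squared distance from $x^k$ is $\theta^2\rho^{4k}+(\rho^{2k}-\rho^{4k})$.

For $\tau=1$ and $k=0$, this gives equality in Theorem~\ref{thm:limit}(i) at $x^0=0$. For $\tau=2$, all solutions with $x_1<0$ are at distance more than $1$ from $x^k$, and so
\[
\dist^2(x^k)=\frac{1-\rho^{2k+2}}{1-\rho^2}\;r^k\,\dist^2(x^0),\qquad 0\le k\le n-2.
\]
\end{example}

\begin{remark}
For $\zeta=1$, \cite[Theorem 3.2]{CZHX} asserts that $\E[\dist^2(x^{k+1})]\le r\,\E[\dist^2(x^k)]$. The first step in Example~\ref{ex} exceeds this bound by the factor $1+\rho^2$. The proof in \cite{CZHX} needs the difference between $x^k$ and its nearest solution to lie in $\Range(A^\top)$. This is automatic when $A$ has full column rank, and that case is not affected.
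\end{remark}

\section{A lower bound for polynomial-time methods}\label{sec:hard}

In this section, we construct equations for which it is NP-hard to tell whether $\Phi(0)$ has almost minimum norm or is far from it. Define
\[
\Gamma_0(\rho):=\frac{1}{1-\rho^2}-\frac{\rho^2}{1+3\rho^2}=\frac{(1+\rho^2)^2}{(1-\rho^2)(1+3\rho^2)}>1 .
\]

\begin{theorem}\label{thm:hard}
Let $\rho\in(0,1)$ and $1<\gamma<\Gamma_0(\rho)$. Given a rational GAVE satisfying Assumption~\ref{ass} and a rational $\alpha>0$, it is NP-hard to distinguish $\OPT\le\alpha$ from $\OPT\ge\gamma\alpha$. This remains true for instances with $\|B\|_2\le\rho\,\sigma_{\min}(A)$ on which uniform sampling of $\ell$ rows gives $r<1$ for every block size $\ell$.
\end{theorem}

\subsection{A test on negative parts}
Fix an integer $M\ge1$ and put $q:=1/(1+M^2)$. Let $\xi\in\R^K$ have independent entries that equal $M$ with probability $q$ and $-1/M$ otherwise. Then $\E\xi_i=0$, $\E\xi_i^2=1$, and $|\xi_i|\le M$. For a random variable $Z$, define
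\[
\Psi(Z):=2\big(\|Z_+\|-\E Z_+\big)+\E Z_-\ \ge0 .
\]
The next lemma shows that $\Psi$ bounds the correlation of $Z_-$ with $\xi$, up to a part whose $\ell_1$-norm is bounded independently of $K$.

\begin{lemma}\label{lem:test}
Let $Z=\tau+\langle a,\xi\rangle$ with $\tau\in\R$ and $a\in\R^K$, and let $\delta>0$. Then $\E[Z_-\xi]=h+h'$, where
\[
\|h\|_1\le\|a\|_2/\delta,\qquad\|h'\|_2\le\Psi(Z)+12M\delta\|a\|_2 .
\]
\end{lemma}
\begin{proof}
The case $a=0$ is trivial, so by scaling we assume $\|a\|_2=1$. Let $Z'$ arise from $Z$ by replacing $\xi_i$ with an independent copy $\xi_i'$. Then
\[
\E[Z_-\xi_i]=\tfrac12\E\big[(Z_--Z'_-)(\xi_i-\xi_i')\big],\qquad|Z_--Z'_-|\le|a_i|\,|\xi_i-\xi_i'| .
\]
Moreover, $Z_--Z_-'$ vanishes outside the event $\{Z-a_i\xi_i<M|a_i|\}$. This event is independent of $(\xi_i,\xi_i')$ and implies $Z<2M|a_i|$. Hence
\[
\big|\E[Z_-\xi_i]\big|\le|a_i|\,\Prob(Z<2M|a_i|).
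\]
Let $h$ be the part of $\E[Z_-\xi]$ on the indices with $|a_i|>\delta$, let $h'$ be the rest, and put $s^2:=\sum_{|a_i|\le\delta}a_i^2$. Then $\|h\|_1\le1/\delta$ and $\|h'\|_2\le s\,\Prob(Z<2M\delta)$.

We may assume $s>0$. Put $\omega:=2M\delta/s$ and $p:=\Prob(Z<0)$. We condition on the $\xi_i$ with $|a_i|>\delta$ and apply Lemma~\ref{lem:BE} to the others. Since the standard normal density is less than $2/5$, every interval of length $y$ contains $Z$ with probability at most $2y/(5s)+\omega$. This gives $\|h'\|_2\le s(p+2\omega)$ and, for $y\ge0$,
\[
\Prob(Z_->y)\ge p-\omega-\frac{2y}{5s},\qquad\Prob(Z_+>y)\ge1-p-\omega-\frac{2y}{5s}.
\]
Let $\beta:=(1-p-\omega)_+$. Integrating these bounds, we obtain
\[
\E Z_-\ge\tfrac54s(p-\omega)_+^2\ge\tfrac54s(p^2-2\omega),\qquad\|Z_+\|^2\ge\tfrac{25}{12}s^2\beta^3\ge2s^2\beta^3 .
\]
The tangent at $\beta=\frac12$ shows that $\sqrt2\beta^{3/2}\ge\frac32\beta-\frac14\ge\frac54\beta-\frac14$. Thus $\|Z_+\|\ge s(1-\frac54p-\frac54\omega)$. Finally, the Cauchy--Schwarz inequality gives $\E Z_+\le\sqrt{1-p}\,\|Z_+\|\le(1-\frac p2)\|Z_+\|$. Therefore
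\[
\Psi(Z)\ge p\|Z_+\|+\E Z_-\ge s(p-4\omega),
\]
and $\|h'\|_2\le\Psi(Z)+6s\omega=\Psi(Z)+12M\delta$.
\end{proof}

We now combine this test with Label Cover. Vectors in $\R^\Omega$ are viewed as random variables on a finite set $\Omega$ with the uniform measure. For a subspace $\mathcal{V}$ of mean-zero vectors, $\Pi_{\mathcal{V}}$ is the orthogonal projection onto $\mathcal{V}$, and $\mathcal{W}$ is the sum of $\mathcal{V}$ and the constants.

\begin{lemma}\label{lem:gap}
Let $\epsilon\in(0,\frac14)$. Given a rational subspace $\mathcal{V}\subset\R^\Omega$ of mean-zero vectors and a rational linear map $U:\R^\Omega\to\R^\Omega$ with $\|Uf\|\le\|\Pi_{\mathcal{V}}f\|$ for all $f$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[(Y)] Some $\{0,1\}$-valued $\chi\in\mathcal{W}$ has $\E\chi=q\in(0,\epsilon]$ and $\E|U\chi|\ge(1-\epsilon)\sqrt q$.
\item[(N)] Every $Z\in\mathcal{W}$ satisfies $\E|U(Z_-)|\le\Psi(Z)+\epsilon\|Z\|$.
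\end{itemize}
\end{lemma}
\begin{proof}
Choose $M$ with $q=1/(1+M^2)\le\epsilon/2$, and put $\delta:=\epsilon/(24M)$ and $\nu:=(\epsilon\delta/4)^4$. Take an instance from Lemma~\ref{lem:LC}, and let
\[
\Omega:=\mathcal{E}\times[1+M^2]^K\times\{\pm1\}^K .
\]
This set has polynomial size, because $M$ and $K$ are constants. A uniform point of $\Omega$ provides, independently, an edge $e=(u,w)$, a vector $\xi$ as above, and a uniform sign vector $\varsigma$.

Let $\mathcal{V}$ consist of the functions $\langle a_u,\xi\rangle$, with an arbitrary $a_u\in\R^K$ for each left vertex $u$. For $f\in\R^\Omega$, put
\[
\hat f_u:=\E[f\xi\mid u],\qquad c_w:=\E[\pi_eT_u\hat f_u\mid w],\qquad Uf:=\langle c_w,\varsigma\rangle .
\]
Then $\Pi_{\mathcal{V}}f=\langle\hat f_u,\xi\rangle$. By Jensen's inequality and \eqref{smooth},
\[
\|Uf\|^2=\E\|c_w\|_2^2\le\E\|\hat f_u\|_2^2=\|\Pi_{\mathcal{V}}f\|^2 .
\]

\noindent\textbf{Case 1.} Suppose that a labeling $\iota$ satisfies all edges. The indicator of $\{\xi_{\iota(u)}=M\}$ is $\chi=q+qM\xi_{\iota(u)}\in\mathcal{W}$, and $\hat\chi_u=qM\mathbf{e}_{\iota(u)}$. Since $\pi_e\mathbf{e}_{\iota(u)}=\mathbf{e}_{\iota(w)}$, the second bound in \eqref{smooth} gives $\|U\chi-qM\varsigma_{\iota(w)}\|\le qM\sqrt\nu$. As $qM=\sqrt{q(1-q)}$, we get
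\[
\E|U\chi|\ge\sqrt{q(1-q)}\,(1-\sqrt\nu)\ge(1-\epsilon)\sqrt q .
\]

\noindent\textbf{Case 2.} Suppose that the value is at most $\nu$. Let $Z=\tau+\langle a_u,\xi\rangle$ and $f:=Z_-$, and note that $\E\|a_u\|_2^2\le\|Z\|^2$. Lemma~\ref{lem:test}, applied conditionally on $u$, gives $\hat f_u=h_u+h_u'$ with $\E\|h_u\|_1^2\le\|Z\|^2/\delta^2$. With $y_w:=\E[\pi_eh_u\mid w]$, we have
\begin{equation}\label{three}
\E|Uf|\le\E\|c_w\|_2\le\E\|\pi_eT_uh_u'\|_2+\E\|\pi_e(T_u-I)h_u\|_2+\E\|y_w\|_2 .
\end{equation}
By Jensen's inequality, the average over $u$ of the conditional values of $\Psi$ is at most $\Psi(Z)$. So \eqref{smooth} bounds the first term by $\Psi(Z)+12M\delta\|Z\|$ and the second by $\sqrt\nu\|Z\|/\delta$.

For the third term, label each $w$ by an index at which $|y_w|$ is largest. Label each $u$ at random, with probabilities proportional to the entries of $|h_u|$, or arbitrarily if $h_u=0$. Let $p_e$ be the probability that $e$ is satisfied. Then $\E p_e^2\le\E p_e\le\nu$ and $\|y_w\|_\infty\le\E[\|h_u\|_1p_e\mid w]$. Hence
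\[
\E\|y_w\|_\infty\le\sqrt\nu\,\|Z\|/\delta,\qquad\E\|y_w\|_1\le\E\|h_u\|_1\le\|Z\|/\delta .
\]
Since $\|y_w\|_2^2\le\|y_w\|_1\|y_w\|_\infty$, the Cauchy--Schwarz inequality gives $\E\|y_w\|_2\le\nu^{1/4}\|Z\|/\delta$. With our choice of $\delta$ and $\nu$, \eqref{three} yields (N).
\end{proof}

\subsection{Construction of the hard equations}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose first that $\rho$ and $\theta$ are rational. Given an instance from Lemma~\ref{lem:gap}, consider the following conditions on $x=(X,Y)\in\R^\Omega\times\R^\Omega$:
\begin{align}
Y-\rho|Y|&\in\mathcal{W},\label{ga}\\
\theta X+\rho UY-\rho U|Y|&=0,\label{gb}\\
\E Y-\rho^2\E|Y|+\rho\theta\,\E|X|&=\theta^2.\label{gc}
\end{align}
Testing \eqref{ga} against a rational basis of $\mathcal{W}^\perp$ turns them into a rational GAVE. Note that $\|x\|_2^2=|\Omega|\,(\|X\|^2+\|Y\|^2)$.

\noindent\textbf{Step 1: Assumption~\ref{ass} holds.} The mean of $Y$, its component in $\mathcal{W}^\perp$, and $\theta X+\rho UY$ can be prescribed independently. So $A$ has full row rank. Let $p=(f',f)$ be arbitrary, and write $f=f_0+f_1+f_2$ with $f_0$ constant, $f_1\in\mathcal{V}$, and $f_2\in\mathcal{W}^\perp$. As $U$ vanishes on $\mathcal{V}^\perp$, the system $Ax=Bp$ is solved by
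\[
X=\rho\theta\,Uf_1,\qquad Y=\rho(\rho f_0-\theta\,\E f')+\rho^2f_1+\rho f_2 .
\]
This solution satisfies
\[
\|X\|^2+\|Y\|^2\le\rho^2\big(f_0^2+(\E f')^2\big)+(\rho^2\theta^2+\rho^4)\|f_1\|^2+\rho^2\|f_2\|^2\le\rho^2\big(\|f'\|^2+\|f\|^2\big).
\]
Since $A^\dagger Bp$ is the shortest solution of $Ax=Bp$, we get $\|A^\dagger B\|_2\le\rho$.

\noindent\textbf{Step 2: case (N).} Let $(X,Y)$ be any solution, and put $Z:=Y-\rho|Y|\in\mathcal{W}$. Then $Z_+=(1-\rho)Y_+$, $Z_-=(1+\rho)Y_-$, and $\theta X=\frac{2\rho}{1+\rho}U(Z_-)$. Thus \eqref{gc} reads
\[
\theta^2=(1+\rho)\E Z_+-\frac{1+\rho^2}{1+\rho}\,\E Z_-+\frac{2\rho^2}{1+\rho}\,\E|U(Z_-)| .
\]
We insert (N) and use $4\rho^2\le(1+\rho)^2$ and $2\rho^2\le1+\rho^2\le1+\rho$. This gives
\[
\theta^2\le(1+\rho)\|Z_+\|+\epsilon\|Z\|\le(\theta^2+2\epsilon)\|Y\| .
\]
Hence $\OPT\ge|\Omega|\,(1+2\epsilon/\theta^2)^{-2}$.

\noindent\textbf{Step 3: case (Y).} Put $L:=\rho/\theta$ and $s:=2L^2/(1+2L^2)^2$, and let
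\[
Y:=t(1-\chi)-\frac{s}{\sqrt q}\,\chi,\qquad X:=\frac{2Ls}{\sqrt q}\,U\chi,
\]
where $t$ is defined by
\[
(1-q)\,t=1+\frac{1+\rho^2}{\theta^2}\,s\sqrt q-2L^2s\,\frac{\E|U\chi|}{\sqrt q}.
\]
Since $\|U\chi\|\le\sqrt q$ and $2L^2s<1$, we have $t>0$. Both $Y$ and $|Y|$ are affine functions of $\chi$, so \eqref{ga} holds. Equations \eqref{gb} and \eqref{gc} hold by the choice of $X$ and $t$. By (Y), $t=1-2L^2s+O(\sqrt\epsilon)$, with a constant depending only on $\rho$. Therefore
\[
\frac{\OPT}{|\Omega|}\le t^2+(1+4L^2)s^2=\frac{1+4L^2}{(1+2L^2)^2}+O(\sqrt\epsilon)=\frac1{\Gamma_0(\rho)}+O(\sqrt\epsilon).
\]
For small $\epsilon$, Steps 2 and 3 give the required gap $\gamma$.

\noindent\textbf{Step 4: general $\rho$ and scaling of the rows.} Rational points are dense on the unit circle. So we can carry out the construction with some $\rho_0<\rho$ such that $\Gamma_0(\rho_0)>\gamma$. Invertible row operations change neither $\mathcal{X}^*$ nor $A^\dagger B$. By Gram--Schmidt orthogonalization and rational scaling, we make the rows of $A$ orthogonal with norms in $[1,c]$, where the constant $c>1$ is as close to $1$ as we wish. Then $\|B\|_2\le c\rho_0\le\rho\,\sigma_{\min}(A)$. For uniform sampling of $\ell$ rows, $H$ is diagonal with entries in $[c^{-2}\ell/m,\ \ell/m]$, and $\Lambda_{\min}\ge c^{-2}$. Thus $r\le1-\frac{\ell}{m}(c^{-2}-c^4\rho_0^2)<1$.
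\end{proof}

\section{A semidefinite restart}\label{sec:sdp}

In this section, we show that the constant $1/4$ cannot be lowered. We relax the pair $(x,|x|)$ to a pair $(g,p)$ of random vectors in $\R^n$ and consider
\begin{equation}\label{sdp}
\min\ \E\|p\|_2^2\quad\text{s.t.}\quad Ag-Bp=b\ \text{ a.s.},\qquad\E g_i^2=\E p_i^2,\quad|\E g_i|\le\E p_i\quad(i\in[n]).
\end{equation}
Only the first two moments of $(g,p)$ matter. Hence \eqref{sdp} is a semidefinite program, and we may take $(g,p)$ jointly Gaussian. Its sublevel sets are compact, and its value is at most $\OPT$. Algorithm~\ref{alg} uses it to choose a second initial point.

\begin{algorithm}[htpb]
\caption{Semidefinite restart for GAVE\label{alg}}
\begin{algorithmic}
\Require $A,B,b$ satisfying Assumption~\ref{ass}, and parameters $\lambda,t\in(0,1]$.
\begin{enumerate}
\item[1:] Compute $\bar x=\Phi(0)$.
\item[2:] Solve \eqref{sdp} and draw a Gaussian pair $(g,p)$ with the optimal moments.
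\item[3:] Set $\hat g=\E g+\lambda(g-\E g)$ and compute $x=\Phi(t\hat g)$.
\end{enumerate}
\Ensure The shorter of $\bar x$ and $x$, denoted by $x^{\rm out}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sdp}
For every $\rho\in(0,1)$ there are $\kappa>0$ and $\lambda,t\in(0,1]$ such that, on all instances satisfying Assumption~\ref{ass},
\begin{equation}\label{gain}
\E\|x^{\rm out}\|_2^2\le\Big(\frac1{1-\rho^2}-\frac{\kappa}{1+\kappa(1-\rho^2)}\Big)\OPT .
\end{equation}
Moreover, any prescribed $\kappa\in(0,\frac14)$ can be used once $\rho$ is sufficiently close to $1$.
\end{theorem}

\subsection{Analysis of the rounding}
The case $b=0$ is trivial. After scaling $b$ and changing the signs of some columns of $A$, we may assume that $\|\bar x\|_2=1$ and $\bar x\ge0$. Recall that $P\bar x=\bar x$. Define $\eta$ by $\E\|p\|_2^2=\theta^2+\eta$, and put
\[
u:=\tfrac12(p+g),\qquad v:=\tfrac12(p-g),\qquad N(y):=\rho^2\|y\|_2^2-\|Cy\|_2^2 .
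\]
Then $\E u\ge0$, $\E v\ge0$, and $N$ is a positive semidefinite quadratic form.

\begin{lemma}\label{lem:slack}
The following statements hold.
\begin{itemize}
\item[(i)] $\E\|Pg-\theta^2\bar x\|_2^2+\E N(p-\bar x)+4\rho^2\langle\bar x,\E v\rangle=\rho^2\eta$. In particular, $\eta\ge0$.
\item[(ii)] $\sum_i\Var(p_i)\le\eta$.
\item[(iii)] $\E\|Qg\|_2^2\ge\theta^2(\rho-\sqrt\eta)^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $P(g-\bar x)=C(p-\bar x)$ and $Pg-\theta^2\bar x=P(g-\bar x)+\rho^2\bar x$, we have
\begin{equation}\label{square}
\|Pg-\theta^2\bar x\|_2^2+N(p-\bar x)=\rho^2\big(\rho^2+2\langle\bar x,g-\bar x\rangle+\|p-\bar x\|_2^2\big).
\end{equation}
The bracket equals $\|p\|_2^2-\theta^2-4\langle\bar x,v\rangle$, which proves (i). The bracket is also at least $\|p-\bar x+C^\top\bar x\|_2^2$, because $\langle\bar x,g-\bar x\rangle=\langle C^\top\bar x,p-\bar x\rangle$ and $\|C^\top\bar x\|_2\le\rho$. Its expectation is at most $\eta$, which proves (ii). Finally, (i) gives $\E\|Pg\|_2^2\le(\theta^2+\rho\sqrt\eta)^2$. Subtracting this from $\E\|g\|_2^2=\theta^2+\eta$ proves (iii).
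\end{proof}

Define $\hat p,\hat u,\hat v$ from $p,u,v$ in the same way as $\hat g$ from $g$. Let $u'$ and $v'$ be the projections of $\hat u$ and $\hat v$ onto the boxes $[0,2\E u]$ and $[0,2\E v]$, and let $\Delta:=(\hat u-u',\hat v-v')\in\R^{2n}$.

\begin{lemma}\label{lem:clip}
We have $\E\|\Delta\|_2^2\le\lambda^2\eta+240\lambda^4\|\E g\|_2^2+240\lambda^6\,\E\|p\|_2^2$.
\end{lemma}
\begin{proof}
Fix $i$, and let $\alpha\ge\beta\ge0$ be the two numbers $\E u_i$ and $\E v_i$ in decreasing order. Since $4\E[u_iv_i]=\E p_i^2-\E g_i^2\ge0$,
\[
\Var(u_i)+\Var(v_i)\le\Var(p_i)+2\alpha\beta .
\]
Let $G$ be standard normal, and put $F(s):=\E(\sqrt s|G|-\beta)_+^2$. Its derivative $F'(s)=\E[(|G|-\beta/\sqrt s)_+|G|]$ is nondecreasing and lies in $[0,1]$, and $F(0)=0$. So $F$ is nondecreasing, superadditive, and $1$-Lipschitz. The contribution of index $i$ to $\E\|\Delta\|_2^2$ is therefore at most
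\[
F(\lambda^2\Var(u_i))+F(\lambda^2\Var(v_i))\le\lambda^2\Var(p_i)+F(2\lambda^2\alpha\beta).
\]
The last term vanishes if $\beta=0$. Otherwise, the bound $(y-\beta)_+^2\le\min\{y^4/\beta^2,y^6/\beta^4\}$ for $y\ge0$ gives
\[
F(2\lambda^2\alpha\beta)\le\min\{12\lambda^4\alpha^2,\ 120\lambda^6\alpha^3/\beta\}.
\]
If $\beta\le\alpha/2$, then $\alpha\le2|\E g_i|$, and the first bound is at most $48\lambda^4(\E g_i)^2$. If $\beta>\alpha/2$, the second is at most $240\lambda^6\E p_i^2$, since $\alpha\le\E p_i$. Now sum over $i$ and use Lemma~\ref{lem:slack}(ii).
\end{proof}

\begin{lemma}\label{lem:descent}
Let $R^2:=\E\|Q\hat g\|_2^2$ and $D^2:=\E\|\Delta\|_2^2$. Then $x=\Phi(t\hat g)$ satisfies
\[
\theta^2\big(1-\E\|x\|_2^2\big)\ge2t(1-t)R^2-\frac{4tRD}{\theta}-4tR\sqrt\eta-2\eta .
\]
\end{lemma}
\begin{proof}
Put
\[
d:=x-\bar x,\quad\phi:=|x|-\bar x,\quad\hat d:=\hat g-\bar x,\quad\hat\phi:=\hat p-\bar x,\quad z:=Qd=tQ\hat g .
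\]
Then $Pd=C\phi$ and $P\hat d=C\hat\phi$. By Lemma~\ref{lem:fiber}, $\|d\|_2\le\|z\|_2/\theta$ and $\|Pd\|_2\le\rho\|z\|_2/\theta$. Since $\|d\|_2^2-\|\phi\|_2^2=4\langle\bar x,x_-\rangle$, we also have
\begin{equation}\label{Nphi}
N(\phi)+4\rho^2\langle\bar x,x_-\rangle=\rho^2\|d\|_2^2-\|Pd\|_2^2\le\rho^2\|z\|_2^2 .
\end{equation}

We estimate $\langle\phi,\hat\phi\rangle$ from both sides. A direct expansion gives
\[
\langle\phi,\hat\phi\rangle-\langle d,\hat d\rangle=2\langle\hat u,x_-\rangle+2\langle\hat v,x_+-\bar x\rangle-2\langle\bar x,x_-\rangle .
\]
Here $(\hat u,\hat v)=(u',v')+\Delta$ with $u',v'\ge0$, and $2\langle v',\bar x\rangle\le4\langle\E v,\bar x\rangle\le\eta$. Moreover, $\|x_-\|_2^2+\|x_+-\bar x\|_2^2\le\|d\|_2^2$. Together with \eqref{Nphi}, this yields
\[
\langle\phi,\hat\phi\rangle\ge\langle Pd,P\hat d\rangle+\langle z,Q\hat g\rangle-\eta-\frac2\theta\|\Delta\|_2\|z\|_2-\frac12\|z\|_2^2 .
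\]
On the other hand, the Cauchy--Schwarz inequality for $N$ and \eqref{Nphi} give
\[
\rho^2\langle\phi,\hat\phi\rangle\le\langle Pd,P\hat d\rangle+\rho\|z\|_2N(\hat\phi)^{1/2}.
\]
With $h:=P\hat g-\theta^2\bar x=P\hat d+\rho^2\bar x$, we further have
\[
\frac{\theta^2}{\rho^2}\langle Pd,P\hat d\rangle\le-\theta^2\langle\bar x,d\rangle+\frac1\rho\|z\|_2\|h\|_2 .
\]
We combine the last three inequalities with $\theta^2(1-\|x\|_2^2)\ge-2\theta^2\langle\bar x,d\rangle-\|z\|_2^2$ and obtain
\[
\theta^2(1-\|x\|_2^2)\ge2\langle z,Q\hat g\rangle-2\|z\|_2^2-2\eta-\frac4\theta\|\Delta\|_2\|z\|_2-\frac2\rho\|z\|_2\big(N(\hat\phi)^{1/2}+\|h\|_2\big).
\]
Shrinking a random vector towards its mean does not increase the expectation of a convex function. So Lemma~\ref{lem:slack}(i) gives $\E N(\hat\phi)\le\rho^2\eta$ and $\E\|h\|_2^2\le\rho^2\eta$. The claim follows by taking expectations and applying the Cauchy--Schwarz inequality.
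\end{proof}

\subsection{The approximation ratio}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
For $\kappa\in(0,\frac14)$, put $\mu:=\rho-\sqrt\kappa\,\theta^2$ and $\beta:=\sqrt\kappa\,\theta/(\lambda\mu)$. We first show that \eqref{gain} holds whenever
\begin{equation}\label{cond}
\mu>0\quad\text{and}\quad t\Big(1-t-\frac2\mu\sqrt{\kappa+960(\lambda^2+\lambda^4/\theta^2)}-2\beta\Big)>2\beta^2 .
\end{equation}
Note that the factor in \eqref{gain} equals $1/(\theta^2+\kappa\theta^4)$ and that $\OPT\ge\theta^2+\eta$.

\noindent\textbf{Case 1.} If $\eta\ge\kappa\theta^4$, then $\|\bar x\|_2^2=1\le\OPT/(\theta^2+\kappa\theta^4)$.

\noindent\textbf{Case 2.} If $\eta<\kappa\theta^4$, then Lemma~\ref{lem:slack} gives
\[
R^2\ge\lambda^2\E\|Qg\|_2^2\ge\lambda^2\theta^2\mu^2,\qquad\|\E g\|_2^2\le R^2+4\theta^4,\qquad\E\|p\|_2^2\le2\theta^2 .
\]
Hence $\sqrt\eta\le\beta R$ and, by Lemma~\ref{lem:clip},
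\[
\frac{D^2}{\theta^2R^2}\le\frac{\kappa+960(\lambda^2+\lambda^4/\theta^2)}{\mu^2}.
\]
Lemma~\ref{lem:descent} and \eqref{cond} now yield $\theta^2(1-\E\|x\|_2^2)\ge2\beta^2R^2\ge2\kappa\theta^4$. Therefore
\[
\E\|x\|_2^2\le1-2\kappa\theta^2\le\frac1{1+\kappa\theta^2}\le\frac{\OPT}{\theta^2+\kappa\theta^4}.
\]

It remains to satisfy \eqref{cond}. For fixed $\rho$, take $t=\frac14$, then $\lambda$ small enough, and then $\kappa$ small enough. For fixed $\kappa<\frac14$, take $t=\frac12-\sqrt\kappa$ and $\lambda=\theta^{3/4}$. As $\rho\to1$, we have $\mu\to1$, while $\beta$, $\lambda$, and $\lambda^4/\theta^2$ tend to $0$. The left-hand side of the second inequality in \eqref{cond} then tends to $t^2>0$, and its right-hand side tends to $0$.
\end{proof}

\begin{remark}\label{rem:bits}
Algorithm~\ref{alg} can be run in polynomial time at an arbitrarily small loss in the ratio. Replace the constraints $\E g_i^2=\E p_i^2$ by
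\[
\E g_i^2\le\E p_i^2,\qquad\E\|p\|_2^2-\E\|g\|_2^2\le\epsilon\|\bar x\|_2^2,\qquad\E\|p\|_2^2\le2\|\bar x\|_2^2 .
\]
After the linear equation is eliminated, the feasible moments form a bounded set that contains a ball of polynomial encoding length. To find its center, let $\mathbf 1$ be the all-ones vector and $\epsilon'>0$ be small, let $g\in\Range(A^\top)$ solve \eqref{gave} with right-hand side $b+\epsilon'B\mathbf 1$, set $p=|g|+\epsilon'\mathbf 1$, and add a small covariance. The ellipsoid method \cite{GLS} then returns exactly feasible moments whose objective is within $\epsilon\|\bar x\|_2^2$ of the optimum.

In the analysis, only Lemma~\ref{lem:slack}(iii) and the bound $\OPT\ge\theta^2+\eta$ change, each by at most $\epsilon$, and \eqref{cond} is strict. Finally, $\Phi$ is $\theta^{-1}$-Lipschitz by Lemma~\ref{lem:fiber}, so it suffices to sample $t\hat g$ to polynomial precision.
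\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that an algorithm achieves a ratio $\gamma'<\Gamma_0(\rho)$, and choose $\gamma\in(\gamma',\Gamma_0(\rho))$. Run it on the instances of Theorem~\ref{thm:hard}. If $\OPT\le\alpha$, Markov's inequality shows that it returns a solution with $\|x\|_2^2<\gamma\alpha$ with probability at least $1-\gamma'/\gamma$. If $\OPT\ge\gamma\alpha$, it never does. This would imply $\mathrm{NP}=\mathrm{RP}$, so $\Gamma(\rho)\ge\Gamma_0(\rho)$.

By Theorem~\ref{thm:sdp} and Remark~\ref{rem:bits}, the difference $1/(1-\rho^2)-\Gamma(\rho)$ is positive for every $\rho$, and its lower limit as $\rho\to1$ is at least $\frac14$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have studied minimum-norm solutions of GAVE for which $A$ has full row rank and $\|A^\dagger B\|_2\le\rho<1$. When RIM-PS converges to a solution from the origin, it approximates the minimum squared norm within the sharp factor $1/(1-\rho^2)$. Unless $\mathrm{NP}=\mathrm{RP}$, polynomial-time methods can lower this factor only by less than $1/4$, and the optimal gain tends to $1/4$ as $\rho\to1$.

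Two questions remain open. The first is the exact value of $\Gamma(\rho)$ for a fixed $\rho$, where our bounds do not coincide. The second concerns the solution nearest to an arbitrary point $x^0$. Theorems~\ref{thm:limit} and~\ref{thm:hard} apply to that problem, but the analysis of the restart uses $x^0=0$, so the optimal gain there may be smaller.

\end{document}
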